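# Label Robustness Needs Adaptivity: The Round Complexity of Private and Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds of noisy aggregation private linear regression needs when an $\alpha$ fraction of the labels is corrupted. With clean labels, one round is enough. The label-robust algorithm of Liu, Jain, Kong, Oh and Suggala (2023) re-centers and re-clips about $\log\Gamma$ times, where $\Gamma$ is the ratio of the parameter norm to the target error. We show that almost all of this adaptivity is necessary, even with standard Gaussian covariates, arbitrary queries and unlimited computation. For constant $\alpha$, and with $\Gamma$ and the sample size polynomial in the dimension $d$, the optimal number of rounds is $(1+o(1))\log\Gamma/\log\log\Gamma$. For a fixed number $r$ of rounds, the optimal sample size is $d^{\Theta(\Gamma^{2/r})}$. The lower bounds are unconditional. They hold for the Gaussian mechanism with data reuse, and for statistical queries. The matching algorithm is a trimmed least squares iteration that converges superlinearly against every adversary.

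## 1 Introduction

Many differentially private (DP) algorithms see the data only through noisy sums. The analyst chooses a bounded function, receives its sum over the records with Gaussian noise added, and repeats. When the records are held by many parties, each repetition is a round of communication, and rounds are scarce.

Consider linear regression with $x_i\sim\mathcal N(0,\mathbf I_d)$ and $y_i=x_i^\top w^*+z_i$, where $z_i\sim\mathcal N(0,\sigma^2)$ and $\|w^*\|\le R$. Since $w^*=\mathbb E[y_ix_i]$, one round solves the problem. This estimator breaks down when an adversary rewrites an $\alpha$ fraction of the labels.

Liu et al. (2023) gave the first efficient algorithm that is both private and robust to such corruption. It runs gradient descent and clips the residuals at a threshold that shrinks with the current error. It reaches error $\tilde O(\alpha\sigma)$, but its number of rounds grows like $\log(R/\sigma)$ even when the covariates are perfectly conditioned.

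One might hope to remove this factor by trying all thresholds in parallel, by releasing higher moments, or by using more samples. We determine how much such ideas can gain.

**Theorem 1** (informal version of Thms. 3 and 4). *With $r$ rounds and $d^{\Theta(m)}$ samples, the optimal error is*
$$R\cdot\Big(\frac{\alpha}{r\sqrt m}\Big)^{r},$$
*up to powers of $\log(r/\alpha)$ in the base and an additive $O(\alpha\log(1/\alpha)\sigma)$.*

This trade-off is precise enough to give the leading constant of the round complexity.

**Theorem 2** (informal version of Coros. 3.2 and 3.3). *Fix any small constant $\alpha>0$, and let the target error be $R/\Gamma$ with $\Gamma\le\mathrm{poly}(d)$. With polynomially many samples, $(1+o(1))\log\Gamma/\log\log\Gamma$ rounds are necessary and sufficient. With a fixed number $r$ of rounds, $d^{\Theta(\Gamma^{2/r})}$ samples are necessary and sufficient.*

Thus the logarithmic factor in the iteration count of Liu et al. can be reduced by a factor of $\log\log\Gamma$, and by no more.

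**Contributions.** We construct a single label corruption that hides $r$ successive scales of $w^*$ and leaves the covariates exactly Gaussian. We prove the resulting lower bound for finite samples and full-batch algorithms, and not only for an oracle. We also give an algorithm that matches it.

Sec. 2 defines the model and compares with prior work. Sec. 3 states the results, Sec. 4 describes the hard instance, and Sec. 5 outlines the proofs. Complete proofs are in Apps. B–E.

## 2 Problem formulation and background

We use the most benign special case of the model of Liu et al. (2023), which makes the lower bounds stronger.

**Assumption 1** ($(R,\sigma)$-Gaussian model). *The clean samples are i.i.d., with $x\sim\mathcal N(0,\mathbf I_d)$ and label $x^\top w^*+z$. The noise $z\sim\mathcal N(0,\sigma^2)$ is independent of $x$, and $\|w^*\|\le R$. The numbers $R>0$ and $\sigma\ge0$ are known.*

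**Assumption 2** ($\alpha$-corruption). *An adversary who sees all $n$ clean samples rewrites at most $\alpha n$ labels.*

The population analogue is the convex set $\mathcal P(w^*)$. It consists of the laws of $(x,y)$ that can be coupled with Assumption 1 so that $\mathbb P(y\ne x^\top w^*+z)\le\alpha$.

**Notations.** We write $Pf=\mathbb E_P[f]$. The standard Gaussian density is $\varphi$, and $h_0,h_1,\dots$ are its orthonormal Hermite polynomials. The letters $c$ and $C$ denote positive absolute constants. Throughout, $d\ge C$ and $1/d\le\alpha\le c$, the integers $r$ and $m$ lie in $[1,d^{1/5}]$, and
$$\ell:=\log(r/\alpha).$$

**Background on DP.** We count rounds in two models.

**Definition 2.1** (noisy-sum algorithm). *In round $j=1,\dots,r$, the algorithm may first receive a hint in $\{1,\dots,d\}$, computed in any way from the dataset and the history. It then chooses functions $f_{j,1},\dots,f_{j,n}$ with values in $\mathbb R^D$ and receives*
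$$Y_j=\sum_{i=1}^nf_{j,i}(x_i,y_i)+\nu_j,\qquad \nu_j\sim\mathcal N(0,\mathbf I_D).$$
*It has budget $\mu$ if $\sum_j\|f_{j,i}(x,y)\|^2\le\mu^2$ for all $i$, all $(x,y)$ and all histories. The dimension $D$ and the running time are unrestricted.*

Without hints, and with the budget divided among the rounds in advance, such an algorithm is $(\varepsilon,\delta)$-DP for $\varepsilon\le1$ and $\mu=c\varepsilon/\sqrt{\log(1/\delta)}$ (Bun and Steinke, 2016). The class contains sufficient statistics perturbation, streaming and full-batch DP gradient descent, and Newton methods with noisy Hessians.

It also contains Algorithm 1 of Liu et al., with one round per gradient step and $\mu\le\varepsilon/\log(1/\delta)$. The clipping thresholds of that algorithm are hints. When its scale estimators succeed, they take one of $O(\log(2+R/\sigma))$ values given the current iterate.

**Definition 2.2** (SQ algorithm; Kearns, 1998). *In each of $r$ rounds, the algorithm submits a batch of functions $f$ with values in $[-1,1]$. Each is answered with some number within the tolerance $\tau$ of $Pf$, where $P\in\mathcal P(w^*)$.*

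### 2.1 Comparisons with the prior work

The closest lower bound on rounds is due to Dagan and Feldman (2020). They show that one-round SQ and locally private algorithms for large-margin classification and convex linear models have exponential cost. They use a specially designed covariate distribution and leave several rounds open. Our bound holds for every number of rounds, with known Gaussian covariates.

The closest lower bound for label corruption is due to Diakonikolas, Gao, Kane, Pensia and Xie (2026). They also hide a direction by changing only labels, and show that efficient SQ algorithms cannot beat error of order $\alpha\sigma$. That result concerns the final error under unlimited adaptivity. We know of no earlier bound showing that robust Gaussian regression needs even two rounds.

**Technical innovations.** First, we match moments with a *channel* that works for every input. Copies of the channel can therefore be composed, one per round. Second, full-batch queries are correlated with the samples on which they are evaluated. We handle this by splitting the privacy noise into $r$ parts and using one part for each scale. Third, the algorithm exploits the fact that a corrupted label can do substantial harm at only one scale.

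## 3 Round complexity of robust and DP linear regression

### 3.1 Lower bounds

**Theorem 3.** *Consider an $r$-round algorithm, possibly randomized, of either kind:*

*(a) an SQ algorithm with at most $e^{\sqrt d/2}$ queries and tolerance $\tau\ge d^{-m/10}$;*

*(b) a noisy-sum algorithm with $n$ samples and budget $\mu$, where*
$$m\log d\ \ge\ 30\log(100nd)+300\mu^2r^2 .$$

*For every $R$ and $\sigma$, there are a parameter $w^*$ and a corruption (and, in case (a), a valid oracle) such that, with probability at least $0.9$,*
$$\|\hat w-w^*\|\ \ge\ R\Big(\frac{c\,\alpha}{r\sqrt{m\ell}}\Big)^r. \tag{1}$$

We provide a proof in App. D.

Part (a) also applies to local privacy when each user speaks once. One round of an $\varepsilon$-locally private protocol with $n$ users can be simulated, within total variation distance $\zeta$, by one round of statistical queries. The simulation makes $O(ne^\varepsilon)$ queries in expectation, with tolerance $\Theta(\zeta e^{-2\varepsilon}/n)$ (Kasiviswanathan et al., 2011).

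### 3.2 Algorithm

Clipping lets a gross outlier pull on every iterate. We instead give it weight close to zero. Let $L=2\sqrt{\log(1/\alpha)}$, and let $\psi=\mathbf 1_{[-L,L]}*\varphi$ be a smoothed window. For a center $w$ and a scale $\vartheta$, put $u=(y-w^\top x)/\vartheta$ and
$$H(w,\vartheta)=\mathbb E[\psi(u)xx^\top],\qquad g(w,\vartheta)=\mathbb E[u\psi(u)x].$$
Then $w+\vartheta H^{-1}g$ is the weighted least squares solution.

Higher moments let us take several such steps in one round. Let $M\in\{1,2,4,\dots\}$ be the largest value with $M^2\le\max\{1,m/\ell\}$.

**Lemma 3.1.** *Fix $w$ and $\theta>0$. One batch of $d^{Cm}$ queries with tolerance $d^{-Cm}$ determines estimates $\hat H$ and $\hat g$ of $H(w',\vartheta)$ and $g(w',\vartheta)$, accurate to $\alpha/r$ in spectral and Euclidean norm. If $M=1$, this holds for $(w',\vartheta)=(w,\theta)$. If $M>1$, it holds for all $\|w'-w\|\le2\theta$ and all $\vartheta\in\{\theta,\theta/2,\dots,\theta/M\}$.*

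> **Algorithm 1: Multiscale Trimmed Least Squares**
>
> 1. Set $w\leftarrow0$ and $\bar\sigma\leftarrow\sigma+R(\alpha/(r\sqrt m))^r$.
> 2. Let $\Theta=\{2\bar\sigma,4\bar\sigma,8\bar\sigma,\dots\}$, ending at the first element above $4(R+\bar\sigma)$.
> 3. For $j=1,\dots,r$:
>    - (a) In one round, for every $\theta\in\Theta$, query $\mathbb P(|y-w^\top x|\le\theta)$ and the batch of Lemma 3.1.
>    - (b) Let $\theta_j$ be the smallest $\theta\in\Theta$ whose estimated probability is at least $0.8$. Set $\vartheta_j\leftarrow\max\{\theta_j/M,\,2\bar\sigma\}$.
>    - (c) For $\vartheta=\theta_j,\theta_j/2,\dots,\vartheta_j$, update $w\leftarrow w+\vartheta\,\hat H(w,\vartheta)^{-1}\hat g(w,\vartheta)$.
> 4. Return $w$.

A step that is undefined is skipped. This does not happen when the answers are within tolerance.

### 3.3 Analysis

**Theorem 4.** *Algorithm 1 is an $r$-round SQ algorithm with $d^{Cm}$ queries and tolerance $d^{-Cm}$. For every $P\in\mathcal P(w^*)$, it achieves*
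$$\|\hat w-w^*\|\ \le\ R\Big(\frac{C\alpha\,\ell^2}{r\sqrt m}\Big)^r+C\alpha\log(1/\alpha)\,\sigma. \tag{2}$$
*For any $\mu\le1$, it can be run as an $r$-round noisy-sum algorithm with budget $\mu$ and no hints. Under Assumptions 1 and 2, $n=d^{O(m)}/\mu$ samples then give Eq. (2) with probability $0.99$.*

We prove Lemma 3.1 and Thm. 4 in App. E.

**Optimality.** Fix a target error $\xi>0$ that is at least twice the last term of Eq. (2), and let $\Gamma=R/\xi$.

**Corollary 3.2** (rounds at polynomial cost). *Suppose that $d\to\infty$ and*
$$r_0:=\frac{\log\Gamma}{\log\log\Gamma+\log(1/\alpha)}\to\infty .$$
*Then $(1+o(1))r_0$ rounds are necessary and sufficient for error $\xi$ in both of the following settings:*

- *SQ algorithms with $\mathrm{poly}(d)$ queries and tolerance $1/\mathrm{poly}(d)$, when $\log\Gamma\le d^{1/5}$;*
- *noisy-sum algorithms with $\mathrm{poly}(d)$ samples, when $\Gamma\le\mathrm{poly}(d)$ and $1/\mathrm{poly}(d)\le\mu\le O(1/\sqrt{\log d})$.*

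The range of $\mu$ includes the usual regime of constant $\varepsilon$ and $\delta=1/\mathrm{poly}(d)$.

*Proof.* For $r\in[r_0/2,2r_0]$, both theorems apply with $m=O(1)$. In the second setting, this uses $\mu^2r^2=O(\log d)$. Moreover, $\ell=(1+o(1))\log(\log\Gamma/\alpha)$. Hence Eq. (1) and the first term of Eq. (2) both equal $R\,\Gamma^{-(1+o(1))r/r_0}$. ∎

The two bounds have exactly the same dependence on $m$. Solving for $m$ gives the following.

**Corollary 3.3** (samples at fixed rounds). *Fix $r$ and $\alpha$, and let $1/d\le\mu\le1$. If $d$ and $\Gamma$ are large enough and $\Gamma\le d^{r/11}$, the optimal sample size of an $r$-round noisy-sum algorithm with error $\xi$ is $d^{\Theta(\Gamma^{2/r})}$.*

## 4 A corruption that reveals one scale per round

The following channel usually adds a small input $u$ to a Gaussian variable $t$. Yet the low-degree moments of $t$, jointly with the output, say nothing about $u$.

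**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\beta\in(0,1)$ and $\Delta=\beta/(2C_0\sqrt m)$. Then there is a Markov kernel $\mathsf K(\cdot\mid t,u)$ from $\mathbb R^2$ to $\mathbb R$ such that:*

*(i) if $|u|\le\Delta$, the output equals $t+u$ with probability $1-\beta$;*

*(ii) for every polynomial $p$ of degree at most $m$, the signed measure $\mathbb E_{t\sim\mathcal N(0,1)}[p(t)\mathsf K(\cdot\mid t,u)]$ is the same for all $u\in\mathbb R$.*

We provide a proof in App. B. Set
$$\beta=\frac{\alpha}{200r},\qquad \eta=\frac{\Delta}{2\sqrt{\log(1/\beta)}}\ \ge\ \frac{c\,\alpha}{r\sqrt{m\ell}}.$$
Draw a uniformly random orthonormal family $v=(v_1,\dots,v_{r+1})$, and let
$$w^*=\frac R2\sum_{j=1}^{r+1}\eta^{j-1}v_j .$$
Since $\eta\le1/2$, we have $\|w^*\|\le R$. With $t_j=v_j^\top x$, generate the label by
$$s_{r+1}=t_{r+1},\qquad s_j\sim\mathsf K(\cdot\mid t_j,\eta s_{j+1})\ \ (j=r,\dots,1),\qquad y=\frac R2s_1+z. \tag{3}$$
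Call the law of $(x,y)$ $P_{r+1}$. For $0\le j\le r$, let $P_j$ be the law obtained by starting the recursion from $s_{j+1}=0$. It depends only on $v_1,\dots,v_j$.

**The corruption rate.** The clean value of $s_j$ is $\bar s_j=\sum_{i\ge j}\eta^{i-j}t_i$. It is Gaussian with variance at most $4/3$, so $\mathbb P(\eta|\bar s_j|>\Delta)\le\beta$. Lemma 4.1(i) and a union bound give
$$\mathbb P(y\ne x^\top w^*+z)\le2r\beta=\alpha/100. \tag{4}$$

A query chosen without knowledge of $v_j$ cannot see the scales below it.

**Lemma 4.2.** *Fix $1\le j<j'\le r+1$, all $v_i$ with $i\ne j$, and a measurable $f$ with $|f|\le1$. Then*
$$\mathbb P_{v_j}\big(|P_{j'}f-P_jf|>d^{-m/10}\big)\le2e^{-\sqrt d}.$$

We provide a proof in App. C. The bound does not depend on $R/\sigma$, and it holds even for $\sigma=0$.

**Remark 4.3** (random positions suffice). The adversary need not choose which labels to corrupt. Use instead $\eta=\Delta/(2\sqrt{\log(d^m/\beta)})$. Outside a set of $x$ of measure at most $d^{-m}$, the label is then clean with conditional probability at least $1-\alpha$. Giving clean labels on that set changes the law by at most $d^{-m}$ in total variation. So Thm. 3 also holds for the model $y\mid x\sim(1-\alpha)\mathcal N(x^\top w^*,\sigma^2)+\alpha Q_x$, with $\ell$ replaced by $m\log d$ and the tolerance doubled.

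## 5 Sketch of the main ideas in the analysis

By Lemma 4.2, first-round queries can be answered using $P_1$, so they reveal at most $v_1$. Second-round queries then depend only on $v_1$ and can be answered using $P_2$. After $r$ rounds, $v_{r+1}$ is still unknown, and the error is of order $R\eta^r$.

For noisy sums, we replace the records one at a time. Adding a record is the same as shifting the privacy noise. Its whole effect is therefore described by one likelihood ratio, which plays the role of the query $f$. This ratio depends on the noise, which we cannot reveal in full without revealing the exact sums. We therefore split the noise into $r$ parts. At scale $j$, part $j$ absorbs the shift, and the induction hypothesis shows that revealing this part does not reveal $v_j$.

For the upper bound, a label that is wrong by $e$ biases a step at scale $\vartheta$ in proportion to $\min\{|e|/\vartheta,\vartheta/|e|\}$. These weights sum to at most $4$ over geometrically decreasing scales. The $r$ contraction factors thus have sum about $\alpha$, and so their product is at most about $(\alpha/r)^r$. The hard instance is the equality case, since it spends $\alpha/r$ at every scale.

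## 6 Discussion

Label corruption turns a one-round problem into one that needs about $\log\Gamma/\log\log\Gamma$ rounds. Repeated re-centering, as in the adaptive clipping of Liu et al., is therefore unavoidable for methods based on noisy sums.

Three limitations remain. The lower bound does not apply to a curator who computes freely on the raw data. The bases in Eqs. (1) and (2) differ by a factor of $O(\ell^{5/2})$. Finally, our algorithm is analyzed for Gaussian data and uses polynomially many samples. We do not know whether the $\log\log\Gamma$ saving is possible with the nearly linear sample size of Liu et al.

# Appendix

## A Related work

**DP linear regression.** Varshney et al. (2022) analyze adaptive clipping without corruption. Brown et al. (2024) and Anderson et al. (2025) remove the dependence on the condition number, using algorithms that compute on the raw data.

**Rounds of interaction.** Kasiviswanathan et al. (2011) and Daniely and Feldman (2019) prove one-round lower bounds. Smith et al. (2017) solve least squares in one round, and bound the rounds of methods restricted to local oracles such as gradients. Revealing one random direction per round goes back to Nemirovski (1994). Cheu and Ullman (2021) use record-by-record hybrids for pan-privacy.

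**Moment matching.** Lemma 4.2 follows the hidden-direction method of Diakonikolas, Kane and Stewart (2017), which Diakonikolas, Kong and Stewart (2019) applied to regression. Diakonikolas, Kane, Ren and Sun (2023) showed that the method does not need a finite $\chi^2$ divergence. We give a short direct argument for our case.

**Robust regression.** Iterated trimming converges linearly (Bhatia et al., 2015), and reweighted least squares can converge superlinearly near the solution (Peng et al., 2022). Our rate holds from the first round, uniformly over the adversary. Step 4 of App. E specializes an argument of Blanc et al. (2022).

## B Proof of Lemma 4.1 on the channel

**Step 1: A reproducing kernel with small derivative.** We construct $V(s,t)$, a Schwartz function of $s$ for each $t$, such that
$$\int V(s,t)p(t)\varphi(t)\,dt=p(s)\varphi(s)\quad(\deg p\le m),\qquad \sup_t\int|\partial_sV(s,t)|\,ds\le C_0\sqrt m. \tag{5}$$
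It is a de la Vallée Poussin kernel with a finite-rank correction.

Fix a real Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$, and let $k_A(s)=Ak(As)$. Fix a smooth function that vanishes near $0$ and equals $1/(i\omega)$ for $|\omega|\ge1$. This function and its derivative are square integrable, so it is the Fourier transform of some $J\in L^1$. For a Schwartz function $\phi$, the transform of $\phi-k_A*\phi$ equals
$$\big(1-\hat k(\omega/A)\big)\,\big(\hat J(\omega/A)/A\big)^m\,(i\omega)^m\hat\phi(\omega).$$
Young's inequality gives
$$\|\phi-k_A*\phi\|_1\le(1+\|k\|_1)\,(\|J\|_1/A)^m\,\|\phi^{(m)}\|_1. \tag{6}$$

Let $\phi_i=h_i\varphi$ for $0\le i\le m$. Since $(h_i\varphi)'=-\sqrt{i+1}\,h_{i+1}\varphi$ and $\|h_i\varphi\|_1\le1$ for all $i$, we have $\|\phi_i^{(m+1)}\|_1\le(3m)^{(m+1)/2}$.

For $\deg p\le m$, Gaussian hypercontractivity states that $\|p\|_{L^4(\varphi)}\le3^{m/2}\|p\|_{L^2(\varphi)}$. By Hölder's inequality, $\|p\|_{L^2(\varphi)}\le3^m\|p\|_{L^1(\varphi)}$. Hence each Hermite coefficient of $p$ is a functional of norm at most $3^m$ with respect to $L^1(\varphi)$. The Hahn–Banach theorem gives functions $b_i$ with $|b_i|\le3^m$ and $\int b_i\phi_{i'}=\mathbf 1\{i=i'\}$ for $i,i'\le m$. Define
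$$V(s,t)=k_A(s-t)+\sum_{i=0}^m(\phi_i-k_A*\phi_i)(s)\,b_i(t).$$
This kernel reproduces every $\phi_i$, which is the first part of Eq. (5). Take $A=6\|J\|_1\sqrt{3m}$ and apply Eq. (6) to $\phi_i'$. Then
$$\int|\partial_sV|\,ds\le A\|k'\|_1+(1+\|k\|_1)(m+1)2^{-m}\sqrt{3m}\le C_0\sqrt m .$$

**Step 2: The channel.** Let $B_0(s,t)=\int_{-\Delta}^{\Delta}|\partial_sV(s-a,t)|\,da$. By Eq. (5), $\int B_0(s,t)\,ds\le\beta$. Add a nonnegative multiple of $\varphi(s)$ to obtain $B(s,t)\ge B_0(s,t)$ with $\int B(s,t)\,ds=\beta$ for every $t$. For $|u|\le\Delta$, set
$$\mathsf K(ds\mid t,u)=(1-\beta)\,\mathrm{Dirac}_{t+u}(ds)+\Big[B(s,t)+(1-\beta)\big(V(s,t)-V(s-u,t)\big)\Big]ds. \tag{7}$$
For $|u|>\Delta$, set $\mathsf K(\cdot\mid t,u)=\mathsf K(\cdot\mid t,0)$.

The bracket is nonnegative because $|V(s,t)-V(s-u,t)|\le B_0(s,t)$. It integrates to $\beta$ by translation invariance. So $\mathsf K$ is a Markov kernel and (i) holds.

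For (ii), integrate Eq. (7) against $p(t)\varphi(t)\,dt$. The point mass contributes the density $(1-\beta)(p\varphi)(s-u)$. By Eq. (5), the term $V(s-u,t)$ cancels it exactly. The remaining terms do not involve $u$. ∎

## C Proof of Lemma 4.2 on hiding the finer scales

Let $\mathcal H$ be the orthogonal complement of $\{v_i:i\ne j\}$. It has dimension $N=d-r\ge d/2$, and $v_j$ is uniform on its unit sphere. Write $F(v_j)=P_{j'}f-P_jf$. It suffices to show that
$$\big|\mathbb E[F(v_j)\mid v_j\in E]\big|\le d^{-m/10} \tag{8}$$
for every set $E$ of measure at least $e^{-\sqrt d}$. The lemma then follows by considering the sets $\{F>d^{-m/10}\}$ and $\{F<-d^{-m/10}\}$.

**Step 1: Reduction to one channel.** Generate $s_{j+1}$ as in $P_{j'}$. Condition on it and on all $t_i$ with $i\ne j$. The law of these variables does not involve $v_j$, and they are independent of the projection $x_{\mathcal H}$.

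The two distributions now differ only in the input to channel $j$, which is $u=\eta s_{j+1}$ in one and $0$ in the other. The conditional mean of $f$ given $x_{\mathcal H}$ and $s_j=s$ is a function $\tilde f(x_{\mathcal H},s)\in[-1,1]$ that does not involve $v_j$.

If $|u|>\Delta$, the difference is zero. Otherwise, by Eq. (7), the two laws of $(t_j,s_j)$ differ by $D_s(dt)\,ds$, where
$$D_s=(1-\beta)\Big[\varphi(s-u)\,\mathrm{Dirac}_{s-u}-\varphi(s)\,\mathrm{Dirac}_s+\big(V(s,t)-V(s-u,t)\big)\varphi(t)\,dt\Big].$$
Let $c_k(s)=\int h_k\,dD_s$. By Eq. (5), $c_k(s)=0$ for $k\le m$. Cramér's inequality, $|h_k(t)|\le1.09\,e^{t^2/4}$, gives
$$|c_k(s)|\le c(s):=1.09\int e^{t^2/4}\,d|D_s| .$$
Both laws have a standard Gaussian $t$-marginal. Hence $\int c(s)\,ds\le1.09\cdot2\sqrt2<4$.

**Step 2: Averaging over the direction.** Consider the signed measure on $\mathcal H$ that is $D_s$ along $v_j$ and standard Gaussian on the orthogonal complement. Let $\bar D_s$ be its average over $v_j\in E$. Under our conditioning, the left side of Eq. (8) is at most $\int\|\bar D_s\|\,ds$, where $\|\cdot\|$ is the total variation norm.

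Apply Ornstein–Uhlenbeck smoothing with correlation $\rho<1$ to $\bar D_s$. By Mehler's formula, the result has density
$$\mathbb E_{a\in E}\sum_{k>m}\rho^kc_k(s)\,h_k(a^\top x)$$
with respect to the standard Gaussian measure. For unit vectors, $\mathbb E[h_k(a^\top x)h_{k'}(a'^\top x)]=\mathbf 1\{k=k'\}(a^\top a')^k$. So the squared $L^2$ norm of this density is at most $c(s)^2\Lambda$, where
$$\Lambda=\mathbb E\Big[\frac{\gamma^{m+1}}{1-\gamma}\Big],\qquad \gamma=|a^\top a'|,$$
and $a,a'$ are independent and uniform on $E$. The total variation norm is lower semicontinuous under weak convergence. Letting $\rho\to1$ gives $\|\bar D_s\|\le c(s)\sqrt\Lambda$.

**Step 3: Bounding $\Lambda$.** Let $\gamma_0=4d^{-1/4}\le1/2$. If $a'$ is uniform on the whole sphere, then
$$\mathbb P(\gamma>\gamma_0)\le2e^{-N\gamma_0^2/2}\le2e^{-4\sqrt d},$$
$$\mathbb E(1-\gamma)^{-2}\le4\,\mathbb E(1-\gamma^2)^{-2}=\frac{4(N-2)(N-4)}{(N-3)(N-5)}\le8.$$
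Conditioning on $a'\in E$ costs a factor of at most $e^{\sqrt d}$. By Cauchy–Schwarz, $\Lambda\le2\gamma_0^{m+1}+4e^{-\sqrt d}$. For large $d$ and $m\le d^{1/5}$, this gives $4\sqrt\Lambda\le d^{-m/10}$. Averaging over the conditioned variables proves Eq. (8). ∎

## D Proof of Theorem 3 on the lower bounds

Use the random instance of Sec. 4. Call a run *successful* if $\|\hat w-w^*\|<R\eta^r/4$. It suffices to show that the success probability, averaged over $v$, is below $0.1$.

Given $v_1,\dots,v_r$ and $\hat w$, success confines $v_{r+1}$ to a spherical cap of angle $30^\circ$. Such a cap has measure at most $e^{-3(d-r)/8}$. Therefore
$$\mathbb P(\text{success})\le e^{-d/6}\quad\text{if $\hat w$ is independent of $v_{r+1}$ given $v_1,\dots,v_r$.} \tag{9}$$

### D.1 Statistical queries

By Eq. (4), $P_{r+1}\in\mathcal P(w^*)$. In round $j$, the oracle answers $P_jf$ if this is within tolerance, and $P_{r+1}f$ otherwise.

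Compare with the ideal run, in which round $j$ is always answered using $P_j$. In that run, the queries of round $j$ depend only on the algorithm's coins and $v_1,\dots,v_{j-1}$. By Lemma 4.2, the two runs differ with probability at most $e^{\sqrt d/2}\cdot2e^{-\sqrt d}$. Eq. (9) applies to the ideal run, which proves part (a).

### D.2 Noisy sums

Let $B=d^{m/30}$. The hypotheses give
$$B\ge100nd,\qquad \log B\ge10\mu^2r^2,\qquad B^{-3r}\ge4e^{-\sqrt d}.$$
The accuracy in Lemma 4.2 is $B^{-3}$. Until Step 4, we assume that there are no hints.

**Step 1: Splitting the noise.** Write the noise of round $k$ as $\nu_k=r^{-1/2}\sum_{j=1}^r\nu_k^{(j)}$, with independent standard Gaussian parts. Let $\nu^{(j)}=(\nu_1^{(j)},\dots,\nu_r^{(j)})$, and define the views
$$\mathcal O_j=\big(\text{coins},\ Y_1,\dots,Y_j,\ \nu^{(j+1)},\dots,\nu^{(r)}\big),\qquad 0\le j\le r.$$

An *assignment* $a$ either omits record $i$ from all sums, or gives it a level $a_i$ and draws it from $P_{a_i}$. Records are independent given $v$. Let $\mathbb P_a$ be the joint law of $v$ and the run. Let $a\wedge j$ be the assignment that moves every record that is present to level $j$.

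We prove the following by induction on $j$. If all levels of $a$ are at least $j$, then for every event $\mathcal E$ determined by $(v,\mathcal O_j)$,
$$\mathbb P_a(\mathcal E)\le2\,\mathbb P_{a\wedge j}(\mathcal E)+B^{2j-3r}. \tag{10}$$
The case $j=0$ is trivial, because $\mathcal O_0$ does not involve the data.

**Step 2: The effect of one record.** Let $j\ge1$ and $a_i=j'>j$. Let $a'$ be $a$ with record $i$ moved to level $j$. Let $a^0$ be $a$ with record $i$ omitted, and put $\mathbb Q=\mathbb P_{a^0}$. For a possible record $\zeta=(x,y)$, define
$$\mathcal L(\zeta)=\exp\sum_{k\le j}\Big(\sqrt r\,\langle\nu_k^{(j)},f_{k,i}(\zeta)\rangle-\frac r2\|f_{k,i}(\zeta)\|^2\Big).$$
The function $\mathcal L$ is determined by $\mathcal O_{j-1}$.

Inserting $\zeta$ as record $i$ has the same effect on $\mathcal O_j$ as shifting $\nu_k^{(j)}$ by $\sqrt rf_{k,i}(\zeta)$ for each $k\le j$. Each shift is determined before $\nu_k^{(j)}$ is drawn. The Gaussian change of measure, applied round by round, gives
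$$\mathbb P_a(\mathcal E)=\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal E}\,P_{j'}\mathcal L],\qquad \mathbb P_{a'}(\mathcal E)=\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal E}\,P_j\mathcal L]. \tag{11}$$

Fix $v$ and $\zeta$, and let $p\in\{4r+1,-4r\}$. Then $\mathcal L(\zeta)^p$ is a likelihood ratio of mean one, multiplied by $\exp\big(\tfrac12p(p-1)r\sum_{k\le j}\|f_{k,i}(\zeta)\|^2\big)$. Hence $\mathbb E_{\mathbb Q}\,\mathcal L(\zeta)^p\le e^{10r^3\mu^2}\le B^r$. By Markov's inequality,
$$\mathbb E_{\mathbb Q}\big[\mathcal L(\zeta)\mathbf 1\{\mathcal L(\zeta)>B\}\big]\le B^{-3r},\qquad \mathbb Q\big(\mathcal L(\zeta)<1/B\big)\le B^{-3r}. \tag{12}$$

**Step 3: The induction step.** Let $\bar{\mathcal L}=\min\{\mathcal L,B\}$, and let $\mathcal B$ be the event that $|P_{j'}\bar{\mathcal L}-P_j\bar{\mathcal L}|>B^{-2}$. This event is determined by $(v,\mathcal O_{j-1})$.

Under $\mathbb P_{a^0\wedge(j-1)}$, the view $\mathcal O_{j-1}$ is independent of $v_j,\dots,v_{r+1}$ given $v_1,\dots,v_{j-1}$. Lemma 4.2, applied to $\bar{\mathcal L}/B$, shows that $\mathcal B$ has probability at most $2e^{-\sqrt d}$ under this law. The induction hypothesis then gives
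$$\mathbb Q(\mathcal B)\le4e^{-\sqrt d}+B^{2j-2-3r}\le2B^{2j-2-3r}.$$

By Eqs. (11) and (12),
$$\mathbb P_a(\mathcal E)\le\mathbb P_{a'}(\mathcal E)+B^{-2}\,\mathbb Q(\mathcal E)+B\,\mathbb Q(\mathcal B)+B^{-3r}.$$
Since $1\le B\mathcal L+\mathbf 1\{\mathcal L<1/B\}$, the same equations give $\mathbb Q(\mathcal E)\le B\,\mathbb P_{a'}(\mathcal E)+B^{-3r}$. Combining these bounds,
$$\mathbb P_a(\mathcal E)\le(1+1/B)\,\mathbb P_{a'}(\mathcal E)+4B^{2j-1-3r}.$$
At most $n$ such moves turn $a$ into $a\wedge j$. As $(1+1/B)^n\le2$ and $8n\le B$, Eq. (10) follows.

**Step 4: Hints and the adversary.** Apply Eq. (10) with $j=r$ and all records at level $r+1$. By Eq. (9), an algorithm without hints succeeds with probability at most $2e^{-d/6}+B^{-r}$.

Now allow hints. Fixing the sequence of hints in advance gives $d^r$ algorithms without hints. Run them all on the same data, coins and noise. The true run coincides with one of them, so it succeeds with probability at most $d^r(2e^{-d/6}+B^{-r})\le0.02$.

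Finally, the adversary of Assumption 2 draws the labels of Eq. (3) and installs them if at most $\alpha n$ need to change. By Eq. (4) and Markov's inequality, this fails with probability at most $0.01$. The success probability is thus at most $0.03$, which proves part (b). ∎

## E Proofs of Lemma 3.1 and Theorem 4 on Algorithm 1

**Step 1: Proof of Lemma 3.1.** Suppose a query has degree $O(m)$ in $x$, with coefficients that are functions of the residual bounded by $d^{O(m)}$. Restricting it to $\|x\|_\infty\le d$ changes its mean by at most $d^{O(m)}e^{-d^2/4}$, and makes it bounded by $d^{O(m)}$. So one statistical query of tolerance $d^{-O(m)}$ estimates its mean to any desired accuracy $d^{-O(m)}$. If $M=1$, we query the entries of $H$ and $g$ in this way.

Let $M>1$, so that $M^2\ell\le m$. Let $\chi(u)$ be $\psi(u)$ or $u\psi(u)$. Since $\hat\psi(\omega)=2\omega^{-1}\sin(L\omega)e^{-\omega^2/2}$, we have $|\hat\chi(\omega)|\le CL^2e^{-\omega^2/4}$. Let $\chi_0$ retain only the frequencies $|\omega|\le\Omega$, where $\Omega$ is a large constant times $\sqrt\ell$. Then
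$$\|\chi-\chi_0\|_\infty\le\frac{\alpha}{3r},\qquad \|\chi_0^{(k)}\|_\infty\le CL^2\Omega^k .$$

The residual at $w'$, divided by $\vartheta$, is $u_0-h$. Here $u_0=(y-w^\top x)/\vartheta$, and $h=(w'-w)^\top x/\vartheta$ is Gaussian with standard deviation at most $2M$. Expand $\chi_0(u_0-h)$ in $h$ to degree $K-1$, where $K=\lceil(16M\Omega)^2\rceil=O(m)$. The remainder has $L^2$ norm at most
$$CL^2\,\frac{(2M\Omega)^K(2K)^{K/2}}{K!}\le CL^2\Big(\frac{8M\Omega}{\sqrt K}\Big)^K\le\frac{\alpha}{6r}.$$
Test against $a^\top x$ and $(a^\top x)^2$ for unit vectors $a$. The two approximations together change $g$ and $H$ by at most $2\alpha/(3r)$.

Each entry of the approximation is a linear combination of the $d^{O(m)}$ expectations $\mathbb E[x^S\chi_0^{(k)}(u_0)]$, where $x^S$ is a monomial of degree at most $K+1$. The coefficients are at most $d^{O(m)}$. These expectations do not depend on $w'$, so we can query them in advance, accurately enough to add an error of at most $\alpha/(3r)$. This proves the lemma.

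Since $|\Theta|=O(r\log(rm/\alpha))$, Algorithm 1 makes $d^{O(m)}$ queries in total.

**Step 2: One update.** Let $e=y-x^\top w^*$, and let $G$ be the event $\{e=z\}$ that the label is clean. Put
$$s(w)=\sqrt{\|w-w^*\|^2+\sigma^2},\qquad W_\vartheta=\mathbf 1_{G^c}\min\Big\{\frac{|e|}\vartheta,\frac\vartheta{|e|}\Big\},\qquad b(\vartheta)=\frac\alpha r+\mathbb E\,W_\vartheta .$$
For a large constant $C_1$, let $\rho=C_1\alpha\log(1/\alpha)$ and $\lambda(\vartheta)=\min\{\rho,\ C_1b(\vartheta)\ell^{3/2}\}$. Since $\alpha\le c$, we may assume $\rho\le1/32$. We claim that if $\vartheta\ge s(w)$, the updated point $w^+$ satisfies
$$\|w^+-w^*\|\le\lambda(\vartheta)\,\vartheta+\rho\sigma\le\vartheta/16. \tag{13}$$

We use the following resilience bound. Suppose $0\le W\le1$ and $\mathbb EW\le b\le1/2$. If $X$ is a product of $k\le3$ centered Gaussians with variances at most one, then
$$\mathbb E[W|X|]\le Cb\log^{k/2}(1/b). \tag{14}$$
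To see this, reduce to $|X|=|Z|^k$ by the AM–GM inequality, and split at $|Z|=3\sqrt{\log(1/b)}$.

The clean residual divided by $\vartheta$ is Gaussian with variance at most one. Hence
$$\mathbb E[1-\psi(u)\mathbf 1_G]\le\alpha+e^{-L^2/4}=2\alpha .$$
By Eq. (14), $\|H-\mathbf I_d\|\le C\alpha\log(1/\alpha)$, and so $\|\hat H^{-1}\|\le2$. The identity $\vartheta g-H(w^*-w)=\mathbb E[\psi(u)xe]$ then gives
$$\|w^+-w^*\|\le2\,\|\mathbb E[\psi(u)xe]\|+4\vartheta\alpha/r .$$
Because $\mathbb E[xz]=0$,
$$\mathbb E[\psi(u)xe]=-\mathbb E\big[(1-\psi(u)\mathbf 1_G)\,xz\big]+\mathbb E\big[\mathbf 1_{G^c}\psi(u)\,xe\big].$$
By Eq. (14), the first term has norm at most $C\alpha\log(1/\alpha)\sigma$.

For the second term, write $e/\vartheta=u-h$, where $h=(w^*-w)^\top x/\vartheta$ is Gaussian with variance at most one. Since $|u|^k\psi(u)\le CL^k$ for $k=1,2$, we have two pointwise bounds:
$$\mathbf 1_{G^c}\psi(u)|e|\le C\vartheta\,\mathbf 1_{G^c}(L+|h|),\qquad \mathbf 1_{G^c}\psi(u)|e|\le C\vartheta\,W_\vartheta\,(L^2+h^2).$$
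The second uses $|e|=\vartheta W_\vartheta\max\{1,(e/\vartheta)^2\}$ on $G^c$. Apply Eq. (14) to each, noting that $\alpha/r\le b(\vartheta)\le2\alpha$. The second term has norm at most $C\vartheta\min\{\alpha\log(1/\alpha),\,b(\vartheta)\ell^{3/2}\}$. This proves Eq. (13).

**Step 3: End-to-end convergence.** Let $a_j$ be the error after round $j$, so $a_0\le R$. At the start of round $j$, each estimated probability is within $0.1$ of $\mathbb P(|\mathcal N(0,s(w)^2)|\le\theta)$. Thus every $\theta<s(w)$ fails the test, and every $\theta\ge2s(w)$ passes it. Provided that $\Theta$ contains such a value,
$$s(w)\le\theta_j\le4(a_{j-1}+\bar\sigma).$$

The inner loop halves $\vartheta$ only when $\vartheta\ge4\bar\sigma$. In that case Eq. (13) gives $s(w^+)\le\vartheta/16+\sigma\le\vartheta/2$. All inner iterates also stay within $2\theta_j$ of the round's starting point. So Lemma 3.1 and Eq. (13) apply to every update.

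In particular, $a_j\le\vartheta_j/16\le(a_{j-1}+\bar\sigma)/4$. By induction, $a_j\le\max\{R,\bar\sigma\}$, so $\Theta$ is always large enough. With $\lambda_j=\lambda(\vartheta_j)$, the last update of the round gives
$$a_j\le\lambda_j\theta_j/M+3\rho\bar\sigma. \tag{15}$$

If $a_{j-1}\le\bar\sigma$ for some $j\le r$, then $a_j\le11\rho\bar\sigma\le\bar\sigma$. The same holds in all later rounds, and Eq. (2) follows.

Otherwise, $a_0,\dots,a_{r-1}>\bar\sigma$, and so $\theta_j\le8a_{j-1}$ for all $j$. For $j<r$, the last term of Eq. (15) is at most $a_j/2$. Hence $a_j\le16\lambda_ja_{j-1}/M$ for $j<r$, and
$$a_r\le R\prod_{j=1}^r\frac{16\lambda_j}{M}+3\rho\bar\sigma .$$
Moreover, $\vartheta_{j+1}\le\theta_{j+1}\le8a_j\le\vartheta_j/2$. Summing two geometric series gives $\sum_jW_{\vartheta_j}\le4\cdot\mathbf 1_{G^c}$ pointwise. Therefore $\sum_jb(\vartheta_j)\le5\alpha$, and the AM–GM inequality gives
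$$\prod_{j=1}^r\lambda_j\le\big(5C_1\alpha\,\ell^{3/2}/r\big)^r .$$
Since $M\ge\frac12\sqrt{m/\ell}$, this proves Eq. (2) in the SQ model.

**Step 4: Finite samples under Assumption 2.** Let $q$ and $\tau$ be the number of queries and the tolerance. Scale each query by $\mu/\sqrt q$ and release its noisy sum over all records. This has budget $\mu$. Convert each sum to an estimate of the mean, clip it to $[-1,1]$, and round it to a multiple of $\tau/4$.

Take $n\ge Cq^2/(\mu\tau^3)=d^{O(m)}/\mu$. With probability $0.995$, all answers are within $\tau/4$ of the empirical means of the corrupted sample. We show that these means are close to those of a single $P\in\mathcal P(w^*)$.

Because of the rounding, at most $(10/\tau)^q$ query lists $f=(f_1,\dots,f_q)$ can arise. Fix one such list, and a vector $a$ in a $(\tau/8)$-net of the $\ell_1$ unit ball. The net has at most $(24/\tau)^q$ points. Put $F=a^\top f$. For a clean sample $(x,y^0)$, define the adversary's gain
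$$U=\sup_yF(x,y)-F(x,y^0)\in[0,2].$$
Let $t$ be a $(1-\alpha)$-quantile of $U$, and let $Z=F(x,y^0)+(U-t)_++\alpha t$.

The best population corruption changes the $\alpha$ fraction of labels with the largest gain. Hence $\mathbb EZ=\sup_{P\in\mathcal P(w^*)}PF$. On any sample, after any corruption of at most $\alpha n$ labels, the empirical mean of $F$ is at most the clean empirical mean of $Z$. By Hoeffding's inequality and a union bound, with probability $0.995$ the latter is at most $\mathbb EZ+\tau/8$ for all lists and net points.

Let $\hat f$ be the vector of corrupted empirical means for the list that is actually used. Passing from the net to the whole ball,
$$a^\top\hat f\le\sup_{P\in\mathcal P(w^*)}a^\top Pf+3\tau/8\qquad\text{for all }\|a\|_1\le1 .$$
The set $\{Pf:P\in\mathcal P(w^*)\}$ is convex. By separation, it contains a point within $\tau/2$ of $\hat f$ in every coordinate. The run is therefore a valid SQ run for the corresponding $P$, and Step 3 gives Eq. (2). ∎
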